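# The Exact Space-Time Tradeoff of γ-Acyclic Sum-Product Queries in the Semiring Model

Claude

*Autonomous unpublished manuscript*

## Abstract

An acyclic sum-product query can be evaluated in linear time with linear space, or by a pseudo-tree with constant space. We ask what the budgets in between are worth when the input is measured by its number of tuples. We work with straight-line programs over the natural numbers or the tropical semiring, which may depend on which tuples are present. For every connected γ-acyclic scalar query and every $s\in[0,1]$, we determine the optimal worst-case time with space $O(|D|^s)$, up to polylogarithmic factors. This class includes all tree-shaped queries over binary relations. At constant space, the optimal exponent is a submodular version of pseudo-tree depth. We also prove a dichotomy for all connected acyclic scalar queries: either a pseudo-tree achieves linear time and constant space, or the space and time exponents satisfy $s+2t\ge 3$.

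## 1 Introduction

Yannakakis' algorithm [18] evaluates an acyclic scalar query in linear time, but its messages can be as large as the database. A user whose memory holds only a small part of the input has to recompute some of them. This paper determines how much recomputation is needed.

Deeds, Merkl, Pichler and Suciu [5] assign exponents $(s,t)$ to a query plan that uses space $O(|D|^s)$, besides the input, and time $\tilde O(|D|^t)$. They develop a hierarchy of plans based on pseudo-trees, caches and tree decompositions. Their space exponents are fractional edge cover numbers, so each is either $0$ or at least $1$. On acyclic queries, $(1,1)$ is already achievable. The hierarchy therefore makes no use of any budget in the range where these queries have a tradeoff. We ask: *what is the best time exponent of an acyclic query when $0<s<1$?*

We use the semiring model of Jerrum and Snir [10], with a bound on the number of registers.

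**Definition 1.1 (Semiring Programs).** Fix a scalar query $Q$ and the supports of the relations of a database $D$. A *program* is a sequence of instructions. Each writes to a register an input annotation (a *load*), a constant, or the sum or product of two registers. The last instruction must produce the value of $Q$ for all nonzero annotations on these supports.

We write $t^*_Q(s)$ for the infimum of all $t$ such that every database $D$ has a program with $O(|D|^s)$ registers and $O(|D|^t)$ instructions.

Any algorithm whose control flow depends only on the supports yields such a program. This covers the plans of [5], as well as hashing and degree partitioning. Work on keys is free, which strengthens lower bounds in this model. For the same reason, an upper bound in this model need not be a RAM algorithm. We say explicitly when ours are.

The closest earlier results restrict the shape of a semiring circuit. On complete host graphs, Komarath, Pandey and Rahul [12] show that treewidth and treedepth determine the size of monotone circuits and formulas. Komarath and Narayanan [11] characterize monotone branching programs of constant width in the same setting. For sparse databases, Fan, Koutris and Zhao [8] bound the size of circuits and formulas by entropic width measures. None of these results gives a tradeoff for a polynomial number of registers. Complete relations also cannot give the bounds we need (Example 3.1).

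For directed reachability, Barnes, Buss, Ruzzo and Schieber [2] obtain sublinear space by recursing on blocks of vertices. Lower bounds for that problem are known for graph automata [6]. Our upper bounds combine such blocks with heavy-light partitioning [1], which [5] applies to the 4-cycle.

**Our Contributions.** All queries below are connected and scalar. Lower bounds hold over $\mathbb N$ and the tropical semiring, and upper bounds hold over every commutative semiring.

Our main result (Theorem 3.4) is that every γ-acyclic query satisfies
$$t^*_Q(s)=s+\max_b\ \mathrm{dep}\big((b-s)^+\big)\qquad(0\le s\le 1).$$
Here $b$ records, on a logarithmic scale, the number of distinct tuples on each intersection of atoms. The function $\mathrm{dep}$ is the cost of the best pseudo-tree for these numbers. In words, $S$ registers let us divide every count by $S$ and run a pseudo-tree whose steps each cost $S$ (Sec. 4). No program does better on a suitable random database (Sec. 5).

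Sec. 6 derives three consequences.

- For γ-acyclic queries, $t^*_Q(0)$ is the *submodular depth* of $Q$. The tradeoff never falls below the straight line from this point to $(1,1)$.
- An arbitrary acyclic query either has a pseudo-tree with exponents $(0,1)$ or satisfies $t^*_Q(s)\ge(3-s)/2$. The 4-path meets this bound for every $s\in[0,1]$.
- The path with $k$ atoms has $t^*_Q(s)=s+(1-s)(\log k-\log\log k+O(\log\log\log k))$, and a RAM algorithm attains this estimate. Pseudo-trees need exponent at least $\log k-2$.

Complete proofs of the statements that are sketched or deferred in the body appear in the appendix.

## 2 Preliminaries

A scalar sum-product query has the form $Q()\leftarrow\bigotimes_{i=1}^m R_i(X_i)$, with distinct relation symbols and nonempty variable sets $X_i$. Its value is the sum of this product over all assignments. A *match* is an assignment whose projection on each $X_i$ lies in the support of $R_i$. The size $|D|$ is the total size of the supports. We assume throughout that the hypergraph of $Q$ is connected.

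The tropical semiring is $(\mathbb N\cup\{\infty\},\min,+)$. The query is fixed, logarithms are binary, and $z^+=\max(z,0)$. The notations $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors.

**Pseudo-trees.** A *pseudo-tree of a graph* is a rooted tree on its vertices in which every edge of the graph joins a vertex to one of its ancestors. We write $\overline{anc}(x)$ for $x$ together with its ancestors. Every connected vertex set has a *highest* member, which is an ancestor of all the others.

A *pseudo-tree of $Q$* is a pseudo-tree of its primal graph, in which two variables are adjacent if they share an atom. As a plan, it has exponents $(0,\max_A\rho^*(\overline{anc}(A)))$, where $\rho^*$ is the fractional edge cover number [5].

**γ-acyclicity.** A *node* of $Q$ is a nonempty intersection of one or more of the sets $X_i$. Write $y\lessdot x$ if $y\subsetneq x$ and no node lies strictly between them. The *Bachman diagram* $G=(V,E)$ has the nodes as vertices and these pairs as undirected edges. The query is *γ-acyclic* if $G$ is a tree. This is one of Fagin's equivalent definitions [7].

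For a variable $A$, let $\mu(A)$ be the intersection of all atoms containing it. We say that $\mu(A)$ *owns* $A$. The nodes containing $A$ are the nodes that include $\mu(A)$, so they are connected in $G$. Hence an assignment is the same as a choice of one tuple per node, agreeing along the edges of $G$.

A node $x$ that owns no variable is *composite*. It is the union of the nodes $y\lessdot x$, and there are at least two of these.

## 3 Pseudo-Trees and Distinct Values

We begin with a query that has a nontrivial tradeoff.

**Example 3.1.** Consider the 4-path $Q()\leftarrow R_1(A,B)\otimes R_2(B,C)\otimes R_3(C,D)$, with $N$ tuples and space $O(S)$, where $S\le N$. Let $f(b)=\bigoplus_aR_1(a,b)$. Given access to $f$, one pass over $R_2$ and $R_3$, sorted by $C$, computes $Q$ in constant space.

Call $b$ *heavy* if it occurs in more than $\sqrt{N/S}$ tuples of $R_1$. There are at most $\sqrt{NS}$ heavy values. We handle them in $\lceil\sqrt{N/S}\rceil$ passes, storing $S$ values of $f$ in each. One more pass handles the remaining values and recomputes $f$ whenever it is needed. With $R_1$ sorted by $B$, this is a RAM algorithm with time $\tilde O(N^{3/2}/\sqrt S)$.

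We will see that this is optimal. However, if $R_2$ is a complete relation, then $B$ or $C$ has at most $\sqrt N$ values, and space $\sqrt N$ already gives linear time. A matching lower bound must therefore use sparse relations.

The relevant statistic in this example is the number of distinct values. Fix a γ-acyclic query with Bachman diagram $G=(V,E)$. A vector $a\in\mathbb R_{\ge0}^V$ is *monotone* if $a_y\le a_x$ whenever $y\lessdot x$.

**Definition 3.2.** A *profile* is a monotone vector $b\in[0,1]^V$ with $b_x\le\sum_{y\lessdot x}b_y$ for every composite node $x$.

A profile describes data with $N^{b_x}$ distinct tuples on each node $x$. When these tuples have uniform degrees, the following quantities bound the exponents of joins and of their projections.

**Definition 3.3.** For a monotone vector $a$, put $\theta_{uv}=\min(a_u,a_v)$ for $uv\in E$. For $U,W\subseteq V$, define
$$\Delta(W)=\sum_{x\in W}a_x-\sum_{uv\in E:\ u,v\in W}\theta_{uv},\qquad \Delta^*(U)=\min_{W\supseteq U}\Delta(W).$$
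With $P$ ranging over the pseudo-trees of $G$, and $b$ over the profiles, define
$$\mathrm{dep}(a)=\min_P\max_{x\in V}\Delta^*(\overline{anc}(x)),\qquad \tau_Q(s)=s+\max_b\mathrm{dep}\big((b-s)^+\big).$$

Functions like $\Delta$ and $\Delta^*$ are standard in counting subgraphs of random graphs [13, 15]. We use three immediate properties.

- $\Delta$ is submodular, and it is additive over connected components.
- Attaching a new node $v$ to a connected set through an edge $uv$ increases $\Delta$ by $a_v-\theta_{uv}\ge0$. In particular, $\Delta\ge0$.
- $\mathrm{dep}(ca)=c\cdot\mathrm{dep}(a)$ for $c\ge0$.

**Theorem 3.4.** Let $Q$ be a connected γ-acyclic scalar query, over $\mathbb N$ or the tropical semiring. Then $t^*_Q(s)=\tau_Q(s)$ for all $s\in[0,1]$.

This follows from Theorems 4.1 and 5.1.

## 4 Batching

A pseudo-tree fixes one value for each ancestor. We instead fix a *batch* of up to $S$ tuples for each connected group of fixed nodes. Batching a whole group matters. Independent blocks of values on adjacent nodes may contain almost no joining pairs, whereas every member of our batch is a partial match.

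**Theorem 4.1.** Let $Q$ be a connected γ-acyclic scalar query and $s\in[0,1]$. Over any commutative semiring, every database of size $N$ has a program with $O(N^s)$ registers and $\tilde O(N^{\tau_Q(s)})$ instructions.

*Proof Sketch.* Split the data by degrees, so that each part obeys a profile $b$, and put $a=(b-s)^+$. Follow an optimal pseudo-tree for $a$, and enlarge each set $U$ of chosen nodes to a set $W$ attaining $\Delta^*(U)$. There are $O(N^{\Delta(W)})$ combinations of batches on $W$, and passing messages for one combination costs $O(N^s)$. The minimality of $\Delta(W)$ pays for the batches that are not full. See Appendix A. ∎

The batches are determined by the supports. As in Definition 1.1, the cost of finding them is not charged.

## 5 Lower Bounds from Random Databases

**Theorem 5.1.** Let $Q$ be a connected γ-acyclic scalar query, $s\in[0,1]$, and $c$ a constant. For every large $N$, there is a database of size at most $mN$ on which every program with at most $cN^s$ registers, over $\mathbb N$ or the tropical semiring, performs $\tilde\Omega(N^{\tau_Q(s)})$ loads.

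*Proof Sketch.* The projections between adjacent nodes are independent random maps. Suppose that two joining tuples of a match are loaded on different sides of some moment. Then their common value belongs to a set of size $O(N^s)$ determined by that moment. Recursively halving the program, as in time-space bounds for resolution [3], turns each match into a pseudo-tree whose nodes are confined to such sets. We charge the match to a load on the most expensive branch.

The difficulty is that a program can choose these sets around one particular tuple, so that loading this tuple serves unusually many matches. We show that a set $B$ can favor at most $|B|/2$ additional tuples, even if much larger sets were chosen before it. When a match uses a favored tuple, we replace $B$ by this smaller set and choose the node of the pseudo-tree again. After logarithmically many replacements the match avoids the favored tuples, and a direct count applies. See Appendix B. ∎

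## 6 The Shape of the Tradeoff

We first identify the constant-space end. The next definition does for pseudo-trees what submodular width [14] does for tree decompositions. A related entropic measure is used for formulas in [8].

**Definition 6.1.** The *submodular depth* of $Q$ is
$$\mathrm{subd}(Q)=\max_h\min_P\max_A h(\overline{anc}(A)).$$
Here $P$ ranges over the pseudo-trees of $Q$. The function $h$ ranges over the monotone submodular functions on sets of variables with $h(\emptyset)=0$ and $h(X_i)\le1$ for all $i$.

**Theorem 6.2.** Let $Q$ be a connected γ-acyclic scalar query. Then:

1. $\tau_Q(0)=\mathrm{subd}(Q)$.
2. $\tau_Q(s)\ge s+(1-s)\,\mathrm{subd}(Q)$ on $[0,1]$, with equality if no node is composite.
3. $\tau_Q$ is affine on $[\frac12,1]$, and $\tau_Q(1)=1$.

The proof is in Appendix C. The equality in (2) applies, for example, to every tree-shaped query whose relations each have an additional private attribute.

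The next result holds for all acyclic queries, including those that are not γ-acyclic.

**Theorem 6.3.** Let $Q$ be a connected acyclic scalar query, over $\mathbb N$ or the tropical semiring. Either $Q$ has a pseudo-tree with exponents $(0,1)$, or $t^*_Q(s)\ge(3-s)/2$ for all $s\in[0,1]$. For the 4-path, equality holds.

*Proof.* The Bachman diagram of the 4-path is the path $AB,B,BC,C,CD$. Take the profile $(1,\frac12,1,\frac12,1)$. By symmetry, we may assume that the root of a pseudo-tree is one of the first three nodes. Let $W$ contain this root and $CD$. If they lie in different components of $W$, then $\Delta(W)\ge\frac12+1$. Otherwise $\Delta(W)\ge\Delta(\{BC,C,CD\})=\frac32$. Thus $\tau_Q(0)\ge\frac32$, and Theorems 5.1 and 6.2 give the lower bound. Example 3.1 matches it.

Now let $Q$ be acyclic. Its primal graph is chordal, and each clique is contained in an atom [4]. If this graph has no induced path on four vertices, then it is the ancestor graph of a rooted tree [17]. That tree is a pseudo-tree whose branches are cliques, so its exponents are $(0,1)$.

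Otherwise let $A,B,C,D$ be an induced path, and take a hard database for the 4-path. Give every other variable a single value. An atom that contains an edge of the path receives the support of the corresponding relation. Any other atom contains at most one of $A,B,C,D$ and receives all its values. The size grows by a constant factor. Select one atom for each of the three edges, and replace all other annotations by the constant $\mathbf 1$. This turns a program for $Q$ into a program for the 4-path. ∎

Thus, among acyclic queries, the least space exponent that permits time exponent $1$ is always $0$ or $1$.

Finally, we consider long paths, for which the gap between pseudo-trees and the optimum is unbounded.

**Theorem 6.4.** Let $Q()\leftarrow\bigotimes_{i=1}^kR_i(A_{i-1},A_i)$ with $k\ge4$, and put $L=\log k$. Over $\mathbb N$ or the tropical semiring, for $0\le s<1$,
$$L-\log L-3\ \le\ \frac{t^*_Q(s)-s}{1-s}\ \le\ L-\log L+\log\log L+5.$$
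The upper bound is achieved by a RAM algorithm on relations sorted by their first attribute. Every pseudo-tree of $Q$ has time exponent at least $L-2$.

The proof is in Appendix C.

## 7 Conclusion and Open Problems

We have determined the worst-case tradeoff of connected γ-acyclic scalar queries for semiring programs. Two limitations suggest further work.

**Finding the Batches.** Theorem 4.1 may ask for all partial matches that connect several given batches. We do not know how to list them on a RAM within the same bounds. Example 3.1 and Theorem 6.4 avoid this step, but a general RAM algorithm with exponent $\tau_Q(s)$ remains open.

**Other Queries and Semirings.** If the Bachman diagram has cycles, its projections must commute and cannot be sampled independently. For such acyclic queries we have only Theorem 6.3. Our lower bounds also do not cover the Boolean semiring, subtraction, or branching on annotations.

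## A Appendix for Section 4

Let $N=|D|\ge2$ and $S=\lceil N^s\rceil$. For a tuple $t$ on a node $x$, put $\mathrm{ann}_x(t)=\bigotimes_{i:X_i=x}R_i(t)$. The *weight* of $t$ is the number of database tuples that project to $t$, counted over all atoms containing $x$.

For $j\in\{0,\dots,\lfloor\log N\rfloor\}^V$, let $\Omega_x$ consist of the tuples on $x$ with weight in $[2^{j_x},2^{j_x+1})$. For a connected set $C\subseteq V$, let $\Omega_C$ be the join of the $\Omega_x$ with $x\in C$. Each match lies in $\Omega_V$ for exactly one $j$, and every other assignment has product $\mathbf 0$.

There are polylogarithmically many vectors $j$. It therefore suffices to sum $\bigotimes_x\mathrm{ann}_x$ over $\Omega_V$ for one $j$ with $\Omega_V\ne\emptyset$. Delete from each $\Omega_x$ the tuples that occur in no member of $\Omega_V$.

### A.1 Lemmas for Theorem 4.1

**Lemma A.1.** There is a profile $b$ such that, with $n_x=N^{b_x}$, we have $|\Omega_x|\le n_x$ for all $x$. Moreover, if $y\lessdot x$, each tuple of $\Omega_y$ has at most $2n_x/n_y$ extensions in $\Omega_x$.

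*Proof.* Proceed from smaller to larger nodes. Put $n_x=N/2^{j_x}$ if $x$ is not composite, and $n_x=\min(N/2^{j_x},\prod_{y\lessdot x}n_y)$ otherwise. The weights on $x$ sum to at most $N$, and a tuple on a composite node is determined by its projections. This gives $|\Omega_x|\le n_x$.

The weights of the extensions of $t\in\Omega_y$ sum to at most the weight of $t$. Hence $j_x\le j_y$, and $t$ has at most $2^{j_y+1-j_x}\le2(N/2^{j_x})/n_y$ extensions. If $x$ is composite, it also has at most $\prod_{y'\lessdot x,\,y'\ne y}n_{y'}$ extensions. This proves the degree bound. Finally, $1\le n_y\le n_x\le N$, so $b$ is a profile. ∎

Put $a=(b-s)^+$, and fix a pseudo-tree $P$ of $G$ attaining $\mathrm{dep}(a)$. Call $x$ *resident* if $a_x=0$, in which case $|\Omega_x|\le S$. Let $W_0$ be the set of resident nodes.

We build a recursion tree of *states* $(U,W,K)$. In each state, $U\cup W_0\subseteq W$, the set $K$ is a component of $G-W$, and
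$$\Delta(W)=\Delta^*(U).\tag{1}$$
By (1), no superset of $W$ has smaller $\Delta$. The initial states are $(\emptyset,W_0,K)$, one for each component $K$.

**Lemma A.2.** Let $(U,W,K)$ be a state, and let $p$ be the highest node of $K$ in $P$. There is a set $Z$ with $p\in Z\subseteq K$ and $\Delta(W\cup Z)=\Delta^*(U\cup\{p\})$.

*Proof.* Let $Y$ attain $\Delta^*(U\cup\{p\})$, and put $Z=Y\cap K$. The increase from $\Delta(W)$ to $\Delta(W\cup Y)$ is a sum of contributions from the components of $G-W$. Each is nonnegative by (1). Therefore
$$\Delta(W\cup Z)\le\Delta(W\cup Y)\le\Delta(Y)+\Delta(W)-\Delta(W\cap Y)\le\Delta(Y),$$
where the last step uses $U\subseteq W\cap Y$ and (1). ∎

Write $W'=W\cup Z$. The children of the state are $(U\cup\{p\},W',K')$, for the components $K'$ of $K-Z$. The nodes of $U$ are ancestors of $p$ in $P$, so
$$\Delta(W')\le\mathrm{dep}(a).\tag{2}$$

The *clusters* of $W$ are the components of $G[W]$ after deleting all edges incident to resident nodes. These edges have $\theta=0$, so $\Delta$ is additive over clusters. If two clusters are adjacent in $G$, the smaller end of the connecting edge is a resident node. Its tuple is then determined by the tuple of the other cluster.

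For each cluster $C$, we partition $\Omega_C$ into nonempty *batches* of size at most $S$. A resident node has a single batch. On passing from $W$ to $W'$, consider a cluster $C'$ of $W'$. Group the members of $\Omega_{C'}$ by the batches containing their projections on the clusters of $W$ inside $C'$. Then cut each group into as few batches as possible.

**Lemma A.3.** Every cluster $C$ has $O(N^{\Delta(C)})$ batches.

*Proof.* This is clear for resident nodes. Let $C'$ be any other cluster of $W'$. On its nodes, $n_x=N^{s+a_x}$. Extending a tuple one adjacent node at a time, Lemma A.1 gives $|\Omega_{C'}|=O(N^{s+\Delta(C')})$.

By induction, the number of groups is $O(N^{\sum_C\Delta(C)})$, where $C$ ranges over the clusters of $W$ inside $C'$. By (1),
$$\Delta(C')-\sum_C\Delta(C)=\Delta(W\cup C')-\Delta(W)\ge0.$$
The number of batches is at most the number of groups plus $|\Omega_{C'}|/S$. Both terms are $O(N^{\Delta(C')})$. ∎

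### A.2 Proof of Theorem 4.1

Attach a dummy resident node $\emptyset$, with one tuple, to any node of $G$, and root $G$ at the dummy. A *box* of $W$ chooses one batch for every cluster of $W$. By construction, every box of $W'$ refines exactly one box of $W$.

Consider a state $(U,W,K)$. Let $C_0$ be the cluster adjacent to $K$ toward the root, and let $C_1,\dots,C_q$ be the other adjacent clusters. A call for this state receives a box of $W$ and a table $M_i$ on the batch of $C_i$, for each $i\ge1$. It returns the following table on the batch of $C_0$:
$$M_0(t_0)=\bigoplus_{t,t_1,\dots,t_q}\ \bigotimes_{x\in K}\mathrm{ann}_x(t[x])\otimes\bigotimes_{i=1}^qM_i(t_i).\tag{3}$$
The sum ranges over $t\in\Omega_K$ and over $t_i$ in the given batches, where $t$ agrees with $t_0,\dots,t_q$.

The subtree $K\cup C_0\cup\dots\cup C_q$ is partitioned into clusters of $W'$ and components of $K-Z$. Initialize $M_0$ to zero. For every box of $W'$ that refines the given box, process these parts from the leaves toward the root.

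- A component of $K-Z$ computes its message by a recursive call.
- A cluster computes a table on its batch. Each entry is the product of the annotations on its nodes in $Z$, the entries of the input tables $M_i$ whose clusters it contains, and the messages from its child parts.
- If the parent of a cluster is another cluster, the message is obtained by summing over agreeing pairs. There are at most $S$ such pairs, since one side determines the other.
- The cluster containing $C_0$ adds its entry for each tuple $t$ to $M_0(t[C_0])$.

Every term of (3) belongs to exactly one refining box, so distributivity proves correctness. At the top level, we perform the same message passing once over the resident nodes and the components of $G-W_0$, with $W_0$ in the role of $Z$. The dummy receives the desired sum.

The recursion has constant depth, and each level holds $O(1)$ tables of size at most $S$. For a fixed state, each box of $W'$ is visited at most once and costs $O(S)$ instructions outside recursive calls. By Lemma A.3 and (2), there are $O(N^{\mathrm{dep}(a)})$ such boxes. The total is $O(N^{s+\mathrm{dep}(a)})=O(N^{\tau_Q(s)})$ for each vector $j$. ∎

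## B Appendix for Section 5

### B.1 What the Registers Determine

A *derivation* is a tree obtained by unfolding the last instruction of a program. It keeps both operands of each product and one operand of each sum, and it ends in loads and nonzero constants. Its *monomial* is the product of the loaded annotations, viewed as indeterminates. The next lemma follows the method of [10].

**Lemma B.1.** Over $\mathbb N$ or the tropical semiring, the derivable monomials of degree $m$ are exactly the monomials of matches.

*Proof.* Over $\mathbb N$, the program and the query define polynomials that agree on all positive integers. They are therefore equal, and no cancellation is possible.

In the tropical case, identify monomials with exponent vectors. Multiplying all annotations by a large integer and passing to the limit removes the constants. Hence $\min_\alpha\langle\alpha,z\rangle=\min_\beta\langle\beta,z\rangle$ for every nonnegative integer vector $z$, where $\alpha$ ranges over derivable monomials and $\beta$ over matches.

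Given $\alpha$, set $z=0$ on its support and $z=1$ elsewhere. This shows that $\alpha$ is divisible by the monomial of a match, and equals it if $\alpha$ has degree $m$. Given $\beta$, set $z=1$ on its support and $z=m+1$ elsewhere. This yields a derivable $\alpha$ of degree $m$ supported within $\beta$, so $\alpha=\beta$. ∎

Fix a derivation for each match. It contains exactly one load for each atom.

**Lemma B.2.** Suppose the program has $S$ registers. For every moment between two instructions, there is a set of at most $2^m|V|S$ tuples with the following property. If the derivation of a match loads atom $i$ before that moment and atom $j$ after it, then the set contains the projection of the match on every node $y\subseteq X_i\cap X_j$.

*Proof.* Follow the derivation from the load of atom $i$ toward its root. Let $g$ be the last instruction on this path before the moment. Its result is read after the moment, so $g$ is the most recent write to its register. There are at most $S$ possibilities for $g$.

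Let $I$ be the set of atoms loaded in the subtree at $g$. Then $i\in I$ and $j\notin I$. If two matches have the same pair $(g,I)$, substitute the subtree of one into the derivation of the other. The new monomial has degree $m$, so it belongs to a match by Lemma B.1. The two matches therefore agree on all variables shared between an atom in $I$ and an atom outside $I$. Each pair $(g,I)$ thus contributes at most one tuple per node. ∎

### B.2 The Random Database

Let $b$ attain $\tau_Q(s)$. Replacing each $b_x$ by $\max(b_x,s)$ gives a profile with the same value, so assume $b\ge s$. Put
$$a=b-s,\qquad\sigma=N^s,\qquad\nu=|V|,\qquad\Lambda=\log^2N.$$

For each node $x$, take a set $\Omega_x$ of $n_x=\lceil N^{b_x}\rceil$ *items*, with these sets pairwise disjoint. For each $y\lessdot x$, independently choose a uniformly random map $\Omega_x\to\Omega_y$. An item and its image are *linked*. A *configuration* chooses an item $t_x\in\Omega_x$ for every node, such that items on adjacent nodes are linked.

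An item of $\Omega_x$ defines a tuple on $x$: the value of a variable $A$ is its image in $\Omega_{\mu(A)}$ along the unique descending path. An item on a composite node is *ambiguous* if another item on that node has all the same images. An item is *clean* if neither it nor any of its iterated images is ambiguous. By induction on the node, distinct clean items on a node define distinct tuples.

Let the support of $R_i$ consist of the tuples of the clean items on $X_i$. Then $|D|\le mN$, and distinct configurations of clean items give distinct matches.

A fixed choice of items is a configuration with probability $\prod_{y\lessdot x}1/n_y$, the product being over all edges. Condition on this event. For a composite node $x$, put $\Pi=\prod_{y\lessdot x}n_y$, so that $n_x\le\Pi$. The chosen item on $x$ is unambiguous with probability $(1-1/\Pi)^{n_x-1}\ge1/e$, independently for different $x$. Since $|V|-|E|=1$, the expected number of clean configurations is
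$$\Omega\big(N^{s+\Delta(V)}\big).\tag{4}$$

### B.3 Lemmas for Theorem 5.1

A *small set* is a nonempty set of at most $2^m\nu c\sigma$ items, possibly from different nodes. We may assume $c\ge1$.

For adjacent nodes $u,v$, let $G_{uv}$ be the component of $G-v$ containing $u$, rooted at $u$. A *test* for $(u,v)$ consists of a set $U$ of nodes of $G_{uv}$ and a small set $B_w$ for each $w\in U$. It defines candidate sets $L_w$ and numbers $\ell_w$ from the leaves upward.

- If $w\in U$, put $L_w=B_w\cap\Omega_w$ and $\ell_w=0$.
- Otherwise, $L_w$ consists of the items of $\Omega_w$ that are linked to some item of $L_z$ for every child $z$ of $w$, and
$$\ell_w=\Big(a_w-\sum_{z\text{ child of }w}(\theta_{zw}-\ell_z)^+\Big)^+.\tag{5}$$

An item of $\Omega_v$ is *favored* by the test if it is linked to at least $\Lambda^\nu N^{(\ell_u-\theta_{uv})^+}$ items of $L_u$.

For a family $\mathcal F$ of small sets, put $\|\mathcal F\|=\sum_{B\in\mathcal F}|B|$. Let $\mathrm{Fav}(\mathcal F)$ be the set of items favored by some test whose sets all belong to $\mathcal F$.

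**Lemma B.3.** Let $\eta=2^{-\nu-1}$. With probability $1-N^{-\omega(1)}$, every family $\mathcal F$ satisfies $|\mathrm{Fav}(\mathcal F)|\le\eta\|\mathcal F\|$. In particular, $\mathrm{Fav}(\emptyset)=\emptyset$.

*Proof.* Let $h(w)$ be the number of nodes in the subtree at $w$. We first show that, with the stated probability, all tests satisfy
$$|L_w|\le\Lambda^{h(w)}\sigma N^{\ell_w}.\tag{6}$$
For $w\in U$, this holds when $N$ is large. Otherwise, condition on the maps within the subtrees of the children, and assume (6) for the children.

For a child $z$, any $q$ given items of $\Omega_w$ are all linked to $L_z$ with probability at most $(|L_z|/\min(n_z,n_w))^q$. If $z\lessdot w$, this holds because their images are independent. If $w\lessdot z$, it follows by a union bound over $q$ distinct preimages. The maps on different edges are independent, so the $q$ items all lie in $L_w$ with probability at most $\pi^q$, where
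$$\pi=\prod_z\Lambda^{h(z)}N^{-(\theta_{zw}-\ell_z)^+}.$$
By (5), $n_w\pi\le2\Lambda^{h(w)-1}\sigma N^{\ell_w}$. Take $q$ to be the right side of (6), rounded up. Then
$$\Pr[|L_w|\ge q]\le(en_w\pi/q)^q\le2^{-\Lambda\sigma}.$$
There are only $2^{O(\sigma\log N)}$ tests, so a union bound proves (6).

Next fix $(u,v)$. If $u\lessdot v$, each item of $\Omega_v$ has just one link into $\Omega_u$, and none is favored. So let $v\lessdot u$, in which case $\theta_{uv}=a_v$. Condition on the maps inside $G_{uv}$, assuming (6) there. This fixes $L_u$ for every test and leaves the map $\Omega_u\to\Omega_v$ uniformly random.

Let $d$ be the threshold of a test, rounded up. A given item is favored by that test with probability at most
$$\binom{|L_u|}{d}n_v^{-d}\le(e/\Lambda)^d\le2^{-\Lambda}.$$
For distinct items, each with its own test, these bounds multiply, because the required sets of preimages are disjoint.

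Let $M=O(N)$ be the total number of items. A violating family has $\|\mathcal F\|=f<M/\eta$, and some pair $(u,v)$ accounts for at least $q=\lfloor\eta f/\nu\rfloor+1$ of its favored items. There are at most $(2M)^f$ families of total size $f$, each with at most $(f+1)^\nu$ tests for $(u,v)$. The probability for this $f$ and this pair is at most
$$(2M)^f\big(M(f+1)^\nu2^{-\Lambda}\big)^q\le\big(N^{O(1)}2^{-\Lambda}\big)^q=N^{-\omega(1)},$$
using $f\le\nu q/\eta$. Sum over $f$ and $(u,v)$. ∎

There are never more than $N^\nu$ configurations. We can therefore fix maps that satisfy Lemma B.3 and have $\Omega(N^{s+\Delta(V)})$ clean configurations, by (4).

The next lemma assigns favored items to the sets in the order in which the sets are chosen. It resembles presampling for random oracles [16]. Here we need the exceptional set to be smaller than the latest set, however large the earlier sets are.

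**Lemma B.4.** To each sequence $B_1,\dots,B_i$ of at most $\nu$ small sets, one can assign a set $F(B_1,\dots,B_i)$ of at most $|B_i|/2$ items, such that
$$\mathrm{Fav}(\{B_1,\dots,B_i\})\subseteq\bigcup_{j\le i}F(B_1,\dots,B_j).$$

*Proof.* Put $\eta_i=2^i\eta\le\frac12$ and $\mathcal F_0=\emptyset$. By Lemma B.3, $\mathcal F_0$ maximizes $|\mathrm{Fav}(\mathcal F)|-\eta_0\|\mathcal F\|$ over all families. Inductively, let $\mathcal F_i$ maximize
$$|\mathrm{Fav}(\mathcal F)|-\eta_i\|\mathcal F\|$$
over all $\mathcal F\supseteq\mathcal F_{i-1}\cup\{B_i\}$, breaking ties by a fixed rule. Define
$$F(B_1,\dots,B_i)=\mathrm{Fav}(\mathcal F_i)\setminus\mathrm{Fav}(\mathcal F_{i-1}).$$
The stated inclusion follows from the monotonicity of $\mathrm{Fav}$.

Let $f$ be the size of this set, and let $g=\|\mathcal F_i\|-\|\mathcal F_{i-1}\|$. The family $\mathcal F_i$ was a candidate at step $i-1$, so $f\le\eta_{i-1}g$. The family $\mathcal F_{i-1}\cup\{B_i\}$ is a candidate at step $i$, so $\eta_ig\le f+\eta_i|B_i|$. Together these give $2f\le f+\eta_i|B_i|$, and hence $f\le|B_i|/2$. ∎

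**Lemma B.5.** Let $r\in U\subseteq V$, and root $G$ at $r$. Put $\ell_w=0$ on $U$, and define $\ell_w$ by (5) elsewhere. Write $\theta_u$ for the value of $\theta$ on the edge from $u$ to its parent. Then
$$\sum_{u\ne r}(\ell_u-\theta_u)^+=\Delta(V)-\Delta^*(U).$$

*Proof.* The right side is the maximum, over $Y\subseteq V\setminus U$, of $\sum_{x\in Y}a_x$ minus the total $\theta$ of the edges meeting $Y$. Let $f_0(w)$ and $f_1(w)$ be this maximum within the subtree at $w$, subject to $w\notin Y$ and $w\in Y$, respectively. For $w\in U$, put $f_1(w)=-\infty$. Summing over children $z$,
$$f_0(w)=\sum_z\max\big(f_0(z),f_1(z)-\theta_z\big),$$
$$f_1(w)=a_w+\sum_z\big(\max(f_0(z),f_1(z))-\theta_z\big)\qquad(w\notin U).$$
Induction gives $(f_1(w)-f_0(w))^+=\ell_w$ and $f_0(w)=\sum_z\big(f_0(z)+(\ell_z-\theta_z)^+\big)$. Expanding $f_0(r)$ proves the claim. ∎

### B.4 Proof of Theorem 5.1

Consider a program with at most $c\sigma$ registers and $T$ loads. We may assume $T\le N^\nu$, since $\tau_Q(s)\le\nu$. Number the loads from $0$. A *block* is a dyadic interval of these numbers.

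For every node $x$, fix an atom containing it. Given a clean configuration $(t_x)$, let $\mathrm{time}(x)$ be the number of the load of this atom in its derivation.

Associate a set $\mathrm{Live}(J)$ of clean items with each block $J$, independently of the configuration. If $|J|\ge2$, take the items whose tuples are supplied by Lemma B.2 at a moment between the two halves of $J$. If $|J|=1$, take the items given by the projections of the loaded tuple. These sets have the following property.

> Let $K\subseteq V$ be nonempty and connected, and let $J$ be the smallest block containing the times of its nodes. Then $\mathrm{Live}(J)$ is a small set containing $t_x$ for some $x\in K$.

This is immediate if $|J|=1$. Otherwise, some edge $y\lessdot x$ within $K$ has its two times in different halves of $J$. Both corresponding atoms contain $y$, so Lemma B.2 applies.

**A pseudo-tree for each configuration.** Start with $K_1=V$. Given a connected set $K_i$ and earlier sets $B_1,\dots,B_{i-1}$, let $J_i$ be the smallest block containing the times of $K_i$. Define
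$$B^0=\mathrm{Live}(J_i),\qquad B^{j+1}=F(B_1,\dots,B_{i-1},B^j).$$
Stop at the first index $j=j_i$ for which $B^{j+1}$ contains no $t_x$ with $x\in K_i$. The sizes at least halve in each step, so $j_i=O(\log N)$.

Put $B_i=B^{j_i}$, and choose $p_i\in K_i$ with $t_{p_i}\in B_i$. By the stopping rule,
$$t_x\notin F(B_1,\dots,B_i)\qquad\text{for all }x\in K_i.\tag{7}$$
Make $p_i$ the root for $K_i$, and recurse on each component of $K_i-p_i$.

This constructs a pseudo-tree of $G$. By the definition of $\mathrm{dep}$, it has a path $p_1,\dots,p_q$ from its root whose node set $U$ satisfies $\Delta^*(U)\ge\mathrm{dep}(a)$. Put $r=p_q$, and give the configuration the *label*
$$\big(\mathrm{time}(r);\ (p_i,|J_i|,j_i)_{i\le q}\big).$$
There are $\tilde O(T)$ labels. Each $J_i$ contains $\mathrm{time}(r)$, because $r\in K_i$. The label therefore determines all the $J_i$, and then all the $B_i$. It also determines $t_r$.

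**Counting configurations with one label.** Root $G$ at $r$, and consider a node $u$ with parent $v$. The label specifies a test for $(u,v)$, which assigns $B_i$ to each $p_i$ in $G_{uv}$. Induction from the leaves shows that $t_u\in L_u$.

We claim that this test does not favor $t_v$. If no $p_i$ lies in $G_{uv}$, this follows from $\mathrm{Fav}(\emptyset)=\emptyset$. Otherwise, take the largest $i$ with $p_i$ in $G_{uv}$. The connected set $K_i$ contains $p_i$ and $r$, so it contains $v$. Hence $v\in K_j$ for all $j\le i$. By (7) and Lemma B.4, $t_v\notin\mathrm{Fav}(\{B_1,\dots,B_i\})$, which proves the claim.

Given the label and $t_v$, there are thus at most $\Lambda^\nu N^{(\ell_u-\theta_{uv})^+}$ choices for $t_u$. Multiplying over $u\ne r$ and applying Lemma B.5, the number of configurations with one label is
$$\tilde O\big(N^{\Delta(V)-\Delta^*(U)}\big)\le\tilde O\big(N^{\Delta(V)-\mathrm{dep}(a)}\big).$$
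There are $\Omega(N^{s+\Delta(V)})$ clean configurations and $\tilde O(T)$ labels. Therefore $T=\tilde\Omega(N^{s+\mathrm{dep}(a)})=\tilde\Omega(N^{\tau_Q(s)})$. ∎

## C Appendix for Section 6

### C.1 Proof of Theorem 6.2

**The inequality $\mathrm{subd}(Q)\le\tau_Q(0)$.** Given $h$, the vector $b_x=h(x)$ is a profile. Adding one adjacent node at a time within each component, submodularity gives $h(\bigcup W)\le\Delta(W)$. Hence $h(\bigcup U)\le\Delta^*(U)$.

Take an optimal pseudo-tree of $G$. Place each variable at the highest node containing it, and replace each node by a chain of the variables placed there, skipping empty chains. The variables of an atom $X_i$ are all placed within $\overline{anc}(X_i)$, so the result is a pseudo-tree of $Q$. Each of its branches is contained in the union of a branch of the original tree. Its cost under $h$ is therefore at most $\mathrm{dep}(b)$.

**The inequality $\tau_Q(0)\le\mathrm{subd}(Q)$.** Given a profile $b$, define $h(Y)=\Delta^*(\mu(Y))$ for sets $Y$ of variables. The function $\Delta^*$ is monotone, and taking unions and intersections of minimizers shows that it is submodular. Thus $h$ has both properties, and $h(\emptyset)=0$. The nodes contained in $X_i$ are reached from $X_i$ by descending steps, each of which adds zero to $\Delta$. Hence $h(X_i)\le b_{X_i}\le1$.

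Take any pseudo-tree of $Q$. Replace each variable by a chain of the nodes whose lowest variable it is, again skipping empty chains. Adjacent nodes become comparable, and $G$ is connected, so this is a pseudo-tree of $G$. Each branch consists of nodes contained in some $Y=\overline{anc}(A)$.

Let $W\supseteq\mu(Y)$ attain $h(Y)$. Add the missing nodes $x\subseteq Y$ from smaller to larger. Each is composite, and all its nodes $y\lessdot x$ are already present. Adding it changes $\Delta$ by at most $b_x-\sum_{y\lessdot x}b_y\le0$. The branch therefore has $\Delta^*$ at most $h(Y)$. This proves (1).

**Parts (2) and (3).** Let $\kappa$ be the maximum of $\mathrm{dep}(a)$ over all monotone $a\in[0,1]^V$. For every profile $b$, the vector $(b-s)^+$ is monotone with entries at most $1-s$. Hence $\tau_Q(s)\le s+(1-s)\kappa$.

If $a$ is a profile, so is $s+(1-s)a$. This gives $\tau_Q(s)\ge s+(1-s)\tau_Q(0)$. If no node is composite, then $\kappa=\tau_Q(0)$, which completes (2).

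If $s\ge\frac12$, then $s+(1-s)a$ is a profile for every monotone $a\in[0,1]^V$, because a composite node $x$ has at least two nodes $y\lessdot x$. Thus $\tau_Q(s)=s+(1-s)\kappa$ on $[\frac12,1]$, which proves (3). ∎

### C.2 Proof of Theorem 6.4

**Lower bounds.** Every pseudo-tree of an $n$-vertex path has a branch with at least $\log((n+2d)/2d)$ vertices at pairwise distance at least $d$. To find them, start with the whole path as an interval $I$. Select its highest vertex, delete all vertices at distance less than $d$ from it, and continue with the longer remaining interval. The selected vertices lie on one branch. Each step divides $|I|+2d$ by at most two, and the process ends only when $I$ is empty.

Apply this to the $k+1$ variables with $d=2$. We obtain at least $L-2$ variables on one branch, no two of which share an atom. Every pseudo-tree of $Q$ therefore has time exponent at least $L-2$.

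Now apply it to the Bachman diagram, a path with $2k-1$ nodes, taking $d=2\lceil L\rceil\le4L$. We obtain a set $U$ of at least $L-\log L-2$ nodes on one branch. Take the profile with value $1$ on atoms and $1-1/L$ on the other nodes. A connected set containing $q$ atoms has
$$\Delta=1-1/L+q/L.$$
If it contains $j\ge1$ nodes of $U$, then $q\ge(j-1)L$, so $\Delta\ge j(1-1/L)$. Summing over components gives
$$\Delta^*(U)\ge(1-1/L)|U|\ge L-\log L-3.$$
Theorems 5.1 and 6.2 now give the lower bound on $t^*_Q(s)$.

**The algorithm.** Put $N=|D|$, $S=\lceil N^s\rceil$, $\rho=N/S$ and $\lambda=(\log L)/L$. For $0<i<k$, restrict $A_i$ to the values whose degree in $R_{i+1}$ lies in $[d_i,2d_i)$. We sum over the polylogarithmically many choices of powers of two $d_i$. Membership in a degree class is tested by binary search.

Call $A_i$ *heavy* if $d_i\ge\rho^\lambda$. Its values then fit into $O(\rho^{1-\lambda})$ blocks of size $S$. The values of any other inner variable fit into $O(\rho)$ blocks and have degree $O(\rho^\lambda)$.

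The heavy variables cut the path into segments. Let segment $g$ have $k_g$ atoms. By the alphabetic coding bound of Gilbert and Moore [9], there is a binary search tree on the heavy variables in which segment $g$ has depth at most $\log(k/k_g)+2$. Extend this tree by bisecting segment $g$ for $\lceil(\log(\lambda k_g))^+\rceil$ further levels. Each final piece has at most $\lceil1/\lambda\rceil$ atoms.

Evaluate along this tree by the block recursion of [2]. A call handles a subpath. It receives a block for each endpoint and a table on the right block, and returns the resulting message on the left block. At either end of the whole path, a single register replaces the table, with initial value $\mathbf 1$ at the right end.

At an internal tree node, the call scans the blocks of the splitting variable. For each block, it calls the right part and then the left part, and adds up the results. At a final piece, it enumerates the matches of the piece from left to right and looks up their endpoints in the two blocks.

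The space is $O(S)$. Outside its recursive calls, an internal call takes time $\tilde O(N)$. A final piece has no heavy inner variable and takes time $\tilde O(N\rho)=\tilde O(S\rho^2)$. The total time is therefore $\tilde O(S\rho^e)$, where
$$e\le\max_g\Big[(1-\lambda)\log(k/k_g)+(\log(\lambda k_g))^+\Big]+5.$$
If $\lambda k_g\ge1$, the bracket is at most $\log(\lambda k)=L-\log L+\log\log L$. Otherwise it is at most $(1-\lambda)L=L-\log L$. Since $S\rho^e=O(N^{s+(1-s)e})$, the upper bound follows. ∎
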